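# Convexity of Implicit Functions Defined by Nonsmooth Convex Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous solutions $y=y(x)$, $x\in\mathbb R^n$, of a system of convex equations $G_i(x,y)=0$, assuming that $y(x)$ is an isolated solution for at least one $x$. A single condition on the subgradients and on the affine hull of the graph ensures that a given linear combination of the components of $y$ is convex or concave. It needs neither differentiability nor an invertible Jacobian, and it contains both convexity criteria of Würker.

For square systems we determine exactly when every convex system with a prescribed directional derivative has an implicit function for which this combination is locally convex or concave. If all matrices of partial subgradients are invertible and the graph spans at most $n+2$ dimensions, an invertible linear change of $y$ makes all components locally concave. This fails for $n+3$ dimensions.

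*Keywords:* convex function, implicit function, subdifferential

*2020 Mathematics Subject Classification:* 26B10, 26B25, 49J52, 90C31

## 1. Introduction

Convex equations arise in parametric convex programming whenever a fixed set of constraints stays active along a family of solutions. We consider the system

$$G(x,y)=0,\qquad G=(G_1,\dots,G_k),\qquad z=(x,y)\in\mathbb R^n\times\mathbb R^m, \tag{1}$$

where the $G_i$ are finite convex functions on an open convex set. We ask when a component of a solution $y(x)$, or more generally a combination $\langle c,y(x)\rangle$, is convex or concave.

The case of one equation in one unknown is treated in [1, 5], and we claim nothing new for it. For systems, the closest work is that of Würker [9]. There $k=m$, the map $G$ is $C^1$, and $\nabla_yG(\bar z)$ is invertible at a solution $\bar z=(\bar x,\bar y)$. Two criteria are proved under these assumptions.

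* **(W1)** If the graph of $y$ lies in an affine manifold of dimension $n+1$, then every component of $y$ is convex or concave [9, Theorem 2.1].
* **(W2)** If the entries in row $l$ of $\nabla_yG(\bar z)^{-1}$ are all positive (all negative), then $y_l$ is concave (convex) near $\bar x$. This is a reformulation of [9, Theorem 2.6 (i), (iii)].

A sign condition of the second kind for smooth inverse functions appears in [6]. For nonsmooth systems in which $(x,y)\mapsto(x,G(x,y))$ has a local Lipschitz inverse, the theorem of Veselý and Zajíček [8, Theorem 5.2] shows that the components of $y$ are locally differences of convex functions. It does not decide whether they are convex.

Our main result, Theorem 2.3, contains (W1) and (W2) and dispenses with smoothness, invertibility and the restriction $k=m$. In particular, (W1) holds on the whole open convex domain of any continuous solution that is isolated for one value of $x$.

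Section 3 contains converses for square systems. Theorem 3.2 characterizes the directional derivatives $G'(\bar z;\cdot)$ that force an implicit function to exist and $\langle c,y\rangle$ to be convex or concave. Necessity here refers to the class of all systems with that derivative, since an individual system, for instance a linear one, can have a convex solution for other reasons. Section 4 shows what remains of (W1) for regular systems, defined below, when the graph spans more than $n+1$ dimensions.

Vector inequalities are meant componentwise, and $e^l$ denotes a coordinate unit vector. We write subgradients as $p_i=(\pi_i,a_i)\in\partial G_i(z)$ with $a_i\in\mathbb R^m$. The vectors $a_i$ that occur are exactly the subgradients of $G_i(x,\cdot)$ at $y$ [7, Theorem 23.9]. Let $\mathcal B(z)$ be the compact set of all $k\times m$ matrices with such rows $a_1,\dots,a_k$.

We call (1) *regular* at a solution $\bar z$ if $k=m$ and all matrices in $\mathcal B(\bar z)$ are invertible. We say that (1) *defines an implicit function* at $\bar z$ if its solution set coincides near $\bar z$ with the graph of a continuous function $y$, defined on a neighborhood of $\bar x$, with $y(\bar x)=\bar y$. We shall use Clarke's theorem in the following form.

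**Theorem 1.1.** *If (1) is regular at $\bar z$, then $(x,y)\mapsto(x,G(x,y))$ is a bi-Lipschitz map of a neighborhood of $\bar z$ onto a neighborhood of $(\bar x,0)$. In particular, (1) defines an implicit function at $\bar z$.*

**Remark.** This follows from [2, Proposition 2.6.2 and Theorem 7.1.1].

## 2. Systems of nonsmooth convex equations

At a solution $z$ of (1) we consider the *linearized system*

$$G'(z;\tau)=0,\qquad \tau=(\xi,\eta)\in\mathbb R^n\times\mathbb R^m. \tag{2}$$

Let $\mathcal A(z)\subseteq\mathcal B(z)$ consist of the matrices obtained from subgradients $p_1,\dots,p_k$ that are all orthogonal to a common nonzero solution $\tau$ of (2). Testing generalized derivatives only along solutions of a linearized system is an idea used by Gfrerer and Outrata [3] for Lipschitz stability. The following variant of [7, Theorem 24.6] explains its role here.

**Lemma 2.1.** *Let $G(\bar z)=0$, $z_\nu\to\bar z$, $z_\nu\ne\bar z$ and $G(z_\nu)=o(|z_\nu-\bar z|)$. Then every sequence $A_\nu\in\mathcal B(z_\nu)$ has a subsequence converging to an element of $\mathcal A(\bar z)$.*

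**Proof.** Write $z_\nu=\bar z+t_\nu\tau_\nu$ with $t_\nu>0$ and $|\tau_\nu|=1$, and let $p_i^\nu\in\partial G_i(z_\nu)$ give the rows of $A_\nu$. Subdifferentials are locally bounded and have closed graphs. So along a subsequence $\tau_\nu\to\tau$ and $p_i^\nu\to p_i\in\partial G_i(\bar z)$. By convexity,

$$G_i'(\bar z;\tau_\nu)\le G_i(z_\nu)/t_\nu\le\langle p_i^\nu,\tau_\nu\rangle .$$

Hence $G_i'(\bar z;\tau)\le0\le\langle p_i,\tau\rangle\le G_i'(\bar z;\tau)$, and all these numbers vanish. □

For a subspace $V\subseteq\mathbb R^m$ and a vector $c\in\mathbb R^m$, our condition at a solution $z$ is

$$A\in\mathcal A(z),\quad v\in V,\quad Av\ge0,\quad\langle c,v\rangle=0\qquad\Longrightarrow\qquad v=0. \tag{C}$$

**Lemma 2.2.** *Assume (C), and let $d\in V$ satisfy $Ad\ge0$ and $Ad\ne0$ for all $A\in\mathcal A(z)$. Then $\langle c,v\rangle\langle c,d\rangle>0$ whenever $v\in V\setminus\{0\}$ and $Av\ge0$ for some $A\in\mathcal A(z)$.*

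**Proof.** Both factors are nonzero by (C). If their signs were opposite, then $\langle c,v+sd\rangle=0$ for some $s>0$. Condition (C) would give $v=-sd$, contradicting $Av\ge0$. □

Now let $U\subseteq\mathbb R^n$ be open and convex, and let $y:U\to\mathbb R^m$ be a continuous solution of (1). Denote its graph by $Y$ and the affine hull of $Y$ by $H$. Put

$$V=\{v\in\mathbb R^m: H+(0,v)=H\},\qquad D(x)=\{d:(x,y(x)-d)\in\operatorname{conv}Y\}.$$

Then $\dim H=n+\dim V$, and $\langle c,y\rangle$ is affine on $U$ exactly when $c\perp V$.

The set $D(x)$ is a convex subset of $V$ containing $0$. By [7, Theorem 6.6], for every $x\in U$ there is a $d$ such that $(x,y(x)-d)$ lies in the relative interior of $\operatorname{conv}Y$. This $d$ is an interior point of $D(x)$ relative to $V$.

By the definition of concavity, $\langle c,y\rangle$ is concave on a convex set $U'\subseteq U$ if $\langle c,d\rangle\ge0$ for all $x\in U'$ and $d\in D(x)$. (For the general relation between $\operatorname{conv}Y$ and convex scalarizations, see [4].) Since $G\le0$ on $\operatorname{conv}Y$, the subgradient inequality gives

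$$Ad\ge0\qquad\text{for all } d\in D(x),\ A\in\mathcal B(x,y(x)). \tag{3}$$

Finally, Lemma 2.1 shows that $\mathcal A(z)\neq\emptyset$ for every $z\in Y$.

**Theorem 2.3.** *Let $y$ be a continuous solution of the convex system (1) on an open convex set $U$, and let $V$ be as above. Suppose that, for at least one $x_0\in U$, the point $y(x_0)$ is an isolated zero of $G(x_0,\cdot)$. Then, for every $c\in\mathbb R^m$, the set*

$$U_c=\{x\in U:\ \text{(C) holds at }(x,y(x))\}$$

*is open, and $\langle c,y\rangle$ is convex or concave on each convex subset of $U_c$.*

*It is concave near $x$ if $\langle c,v\rangle>0$ for every $v\in V\setminus\{0\}$ such that $Av\geq0$ for some $A\in\mathcal A(x,y(x))$.*

**Proof.** If $V=\{0\}$, then $U_c=U$ and $y$ is affine. So let $V\ne\{0\}$.

The set $D(x_0)$ contains arbitrarily small nonzero vectors. Since $y(x_0)$ is an isolated zero, some $G_{i_0}$ does not vanish identically on $\operatorname{conv}Y$. This function is convex and nonpositive there, so it is negative on the whole relative interior [7, Theorem 32.1]. Thus for every $x\in U$ there is a $d\in D(x)$ with $G_{i_0}(x,y(x)-d)<0$. For this $d$, inequality (3) is strict in row $i_0$.

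By Lemma 2.2, each $x\in U_c$ therefore has a unique sign $\sigma(x)\in\{1,-1\}$ such that

$$A\in\mathcal A(x,y(x)),\quad v\in V\setminus\{0\},\quad Av\ge0\qquad\Longrightarrow\qquad\sigma(x)\langle c,v\rangle>0. \tag{4}$$

We claim that (4) holds, with the same sign, at all points near $x$. Otherwise there are $x_\nu\to x$ with $x_\nu\ne x$, matrices $A_\nu\in\mathcal A(x_\nu,y(x_\nu))$ and unit vectors $v_\nu\in V$ such that

$$A_\nu v_\nu\ge0,\qquad\sigma(x)\langle c,v_\nu\rangle\le0 .$$

By Lemma 2.1 we may pass to limits $A\in\mathcal A(x,y(x))$ and $v\in V$ with $|v|=1$. These contradict (4).

Hence $U_c$ is open and $\sigma$ is locally constant. On a convex subset of $U_c$ the sign $\sigma$ is constant, and (3) and (4) give $\sigma\langle c,d\rangle\ge0$ for all $d\in D(x)$. So $\sigma\langle c,y\rangle$ is concave on that subset. □

**Corollary 2.4.** *Under the assumptions of Theorem 2.3, the following are equivalent:*

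(i) *The graph of $y$ lies in an affine manifold of dimension $n+1$.*

(ii) *For every $c\in\mathbb R^m$, the function $\langle c,y\rangle$ is convex on $U$ or concave on $U$.*

**Proof.** Statement (i) means $\dim V\le1$. In that case either $c\perp V$ and $\langle c,y\rangle$ is affine, or $V\cap c^\perp=\{0\}$ and (C) holds everywhere. This proves (ii).

Conversely, assume (ii). For a unit vector $c\in V$ the function $\langle c,y\rangle$ is not affine. The convex and the concave case therefore split the unit sphere of $V$ into two disjoint closed sets, which are interchanged by $c\mapsto-c$. This is impossible if $\dim V\ge2$, because the sphere is then connected. □

**Remark.** Corollary 2.4 contains (W1). The isolation assumption cannot simply be omitted, as $G\equiv0$ shows.

To recover (W2), let $G$ be differentiable at $\bar z$ with $A=\nabla_yG(\bar z)$ invertible. Then $\mathcal A(\bar z)=\{A\}$ and $\langle c,v\rangle=c^\top A^{-1}(Av)$. So (C) holds if $c^\top A^{-1}>0$ or $c^\top A^{-1}<0$. The numbers $\langle d^l,z^i\rangle$ tested in [9, Theorem 2.6] are the entries $(A^{-1})_{li}$, because there $d^l=-\sum_j(A^{-1})_{lj}\nabla G_j$ and $\langle\nabla G_j,z^i\rangle=-\delta_{ij}$.

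## 3. Systems with the same linearization

A convex system $F=0$ is called *tangent* to (1) at a solution $\bar z$ if $F(\bar z)=0$ and $F'(\bar z;\cdot)=G'(\bar z;\cdot)$. Tangent systems have the same sets $\mathcal A(\bar z)$ and $\mathcal B(\bar z)$.

The converses of Theorem 2.3 rest on the next lemma. It produces a tangent system with a solution curve that bends in prescribed directions. Put $t_j=2^{-j}$.

**Lemma 3.1.** *Let $h=(h_1,\dots,h_k)$ have finite sublinear components on $\mathbb R^n\times\mathbb R^m$, with $h(e^1,0)=0$ and $h(0,w)<0$ for some $w$. Let unit vectors $v_j\in\mathbb R^m$ and subgradients $(\pi_{ij},a_{ij})\in\partial h_i(0)$, $j\ge1$, satisfy*

$$\langle\pi_{ij},e^1\rangle=0,\qquad\liminf_{j\to\infty}\langle a_{ij},v_j\rangle\ge0\qquad(i=1,\dots,k).$$

*Then there are an index $J$, a map $F$ with finite convex components, $F(0)=0$ and $F'(0;\cdot)=h$, and a continuous curve $u:(-\infty,t_J]\to\operatorname{lin}\{w,v_1,v_2,\dots\}$ with the following properties.*

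(i) *$u(t)=0$ for $t\le0$, and $u(t)/|u(t)|\to w/|w|$ as $t\downarrow0$.*

(ii) *$F(te^1,u(t))=0$ for $0\le t\le t_J$. If $h$ does not depend on $x$, then $F(x,u(x_1))=0$ whenever $x_1\le t_J$.*

(iii) *For $j\ge J$,*

$$u(\tfrac34t_j)-\tfrac12\big(u(\tfrac12t_j)+u(t_j)\big)=\tfrac14t_j^3v_j. \tag{5}$$

**Proof.** Put $b_{ij}=a_{ij}+\max\{0,-\langle a_{ij},v_j\rangle\}v_j$. Then $\langle b_{ij},v_j\rangle\ge0$ and $b_{ij}-a_{ij}\to0$. Since $\langle a_{ij},w\rangle\le h_i(0,w)<0$, we can choose $\beta,\gamma>0$ and $J$ such that, for all $i$ and all $j\ge J$,

$$|b_{ij}|\le\beta,\quad h_i(0,v_j)\le\beta,\quad\langle b_{ij},w\rangle\le-\gamma,\quad h_i(0,w)\le-\gamma,\quad3\beta t_J<\gamma .$$

*The curve.* Let $I_j=[t_{j+1},t_j]$, and let $f_j$ be the affine function that agrees with $t^2$ at the endpoints of $I_j$. Its slope is $\frac32t_j$. Define a convex function $f$ on $(-\infty,t_J]$ by $f=f_j$ on $I_j$ and $f(t)=0$ for $t\le0$. With $\Lambda_j(t)=\operatorname{dist}(t,\mathbb R\setminus I_j)$, put

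$$u(t)=f(t)w+\sum_{j\ge J}t_j^2\Lambda_j(t)v_j .$$

On $I_j$ we have $f\ge t_j^2/4$ and $\Lambda_j\le t_j/4$, and $\Lambda_j=t_j/4$ at the midpoint. This gives (i) and (iii). By sublinearity it also gives

$$h_i(te^1,u(t))\le h_i(0,u(t))\le\tfrac14t_j^2(-\gamma+\beta t_j)<0\qquad(t\in I_j). \tag{6}$$

*Supporting hyperplanes.* Let $\Lambda_j^-(t)=t-t_{j+1}$, $\Lambda_j^+(t)=t_j-t$ and $u_j^\pm=f_jw+t_j^2\Lambda_j^\pm v_j$. On each half of $I_j$, the curve $u$ agrees with one of the affine maps $u_j^\pm$. We claim that

$$\langle b_{ij},u(t)-u_j^\pm(t)\rangle\le0\quad(t\le t_J),\qquad\text{with strict inequality for }t\notin I_j. \tag{7}$$

For $t\in I_j$ this follows from $\Lambda_j\le\Lambda_j^\pm$ and $\langle b_{ij},v_j\rangle\ge0$.

Let $t\notin I_j$ and put $\Delta=f(t)-f_j(t)$. The slopes of $f$ outside $I_j$ differ from that of $f_j$ by at least $\frac34t_j$, so

$$\Delta\ge\tfrac34t_j\operatorname{dist}(t,I_j)>0 .$$

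If $t\in I_l$, then $f_l-f_j$ is nonnegative on $I_l$ and has slope of modulus at least $\frac34t_l$. Hence also $\Delta\ge\frac34t_l\Lambda_l(t)$. Since $-\Lambda_j^\pm(t)\le\operatorname{dist}(t,I_j)$, the left side of (7) is at most

$$-\gamma\Delta+\beta t_j^2\operatorname{dist}(t,I_j)+\beta t_l^2\Lambda_l(t)\le\big(-\gamma+\tfrac83\beta t_J\big)\Delta<0 .$$

For $t\le0$ the same estimate holds without the term containing $l$. This proves (7).

*The system.* Define

$$\ell_{ij}^\pm(x,y)=\langle\pi_{ij},x\rangle+\langle b_{ij},y-u_j^\pm(x_1)\rangle,\qquad F_i=\max\Big\{h_i,\ \sup_{j\ge J,\,\pm}\ell_{ij}^\pm\Big\}.$$

The affine functions $\ell_{ij}^\pm$ have bounded coefficients, so $F_i$ is finite and convex. By (7), $\ell_{ij}^\pm(0)<0$, and thus $F_i(0)=0$.

By (6) and (7), all functions in the definition of $F_i$ are nonpositive at $(te^1,u(t))$ for $0<t\le t_J$. For $t\in I_j$, one of the $\ell_{ij}^\pm$ vanishes there. This proves the first part of (ii). If $h$ does not depend on $x$, then $\pi_{ij}=0$, and the second part follows in the same way, with $h_i$ as the vanishing function when $x_1\le0$.

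It remains to compute $F'(0;\cdot)$. The slopes of $u_j^\pm$ tend to zero, so $\nabla\ell_{ij}^\pm-(\pi_{ij},a_{ij})\to0$. Given $\varepsilon>0$, all but finitely many $\ell_{ij}^\pm$ are therefore bounded above by $h_i(z)+\varepsilon|z|$ on the whole space. The remaining ones are negative at $0$, hence smaller than $h_i$ near $0$. Thus $h_i(z)\le F_i(z)\le h_i(z)+\varepsilon|z|$ near $0$, and $F'(0;\cdot)=h$. □

The following characterization assumes neither regularity nor the existence of an implicit function.

**Theorem 3.2.** *Let $k=m$, let $\bar z$ solve the convex system (1), and let $c\ne0$. The following are equivalent:*

(a) *Every convex system tangent to (1) at $\bar z$ defines an implicit function $y$ at $\bar z$, and $\langle c,y\rangle$ is convex or concave near $\bar x$.*

(b) *The linearized system $G'(\bar z;(\xi,\eta))=0$ has a solution $\eta$ for every $\xi$. All matrices in $\mathcal A(\bar z)$ are invertible, and there is a sign $\sigma\in\{1,-1\}$ with*

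$$\sigma\,c^\top A^{-1}>0\qquad\text{for all }A\in\mathcal A(\bar z).$$

*In this case $\sigma\langle c,y\rangle$ is concave near $\bar x$ for each of these systems.*

**Proof.** Let $\bar z=0$ and $h=G'(0;\cdot)$.

*(a) ⇒ (b).* Apply (a) to the system $h=0$. By homogeneity, $h(\xi,\cdot)$ has a zero for every $\xi$, and $h(0,\eta)=0$ only for $\eta=0$.

Next apply (a) to the system $h_i(x,y)+|x|^2=0$, with implicit function $y$. For a small $x\ne0$ put $w=y(x)+y(-x)$. Subadditivity gives $h_i(0,w)\le-2|x|^2<0$.

We show that (C) holds with $V=\mathbb R^m$. Suppose that $A\in\mathcal A(0)$, $|v|=1$, $Av\ge0$ and $\langle c,v\rangle=0$. Let $p_i$ and $\tau=(\xi,\eta)\ne0$ be as in the definition of $A\in\mathcal A(0)$. Then $\xi\ne0$.

Substitute $x=Mx'$, $y=y'+Lx'$, where $M$ is invertible, $Me^1=\xi$ and $Le^1=\eta$. This affects neither (a), nor $\mathcal A(0)$, nor $h(0,\cdot)$. So we may assume $\tau=(e^1,0)$. Apply Lemma 3.1 with $(\pi_{ij},a_{ij})=p_i$ and

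$$v_j=\frac{v+(-1)^jc/j}{|v+(-1)^jc/j|}. \tag{8}$$

The implicit function of the resulting tangent system satisfies $y(te^1)=u(t)$ for small $t\ge0$. The numbers $\langle c,v_j\rangle$ alternate in sign. By (5), $\langle c,y\rangle$ is neither convex nor concave on any neighborhood of $0$, contrary to (a).

Thus (C) holds, and Lemma 2.2 applies with $d=-w$. It yields a sign $\sigma$ such that $\sigma\langle c,v\rangle>0$ whenever $v\ne0$, $A\in\mathcal A(0)$ and $Av\ge0$. Testing $\pm v$ shows that $\ker A=\{0\}$. Testing $v=A^{-1}e^l$ then gives $\sigma c^\top A^{-1}>0$.

*(b) ⇒ (a).* We may assume $\sigma=1$. Call a matrix $A$ *admissible* if it is invertible and $c^\top A^{-1}>0$. This is an open condition. Let $F$ be a tangent system. For the rest of the proof, $\mathcal B$ refers to $F$.

*Uniqueness.* At every solution $z=(x,y)$ near $0$, the set $\mathcal B(z)$ contains an admissible matrix $A$. For $z\neq0$ this follows from Lemma 2.1. For $z=0$ it holds because the solvability of the linearized system makes $\mathcal A(0)$ nonempty.

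If $F(x,y')\le0$, then $A(y-y')\ge0$. Hence

$$\langle c,y'\rangle<\langle c,y\rangle\qquad\text{whenever }F(x,y')\le0,\ y'\ne y. \tag{9}$$

So in a fixed neighborhood of $0$ there is at most one solution for each $x$.

*Existence.* Let $x_\nu\to0$ and $s_\nu=|x_\nu|>0$. We show that, along a subsequence, $F(x_\nu,\cdot)$ has zeros tending to $0$. We may assume $x_\nu/s_\nu\to\xi$. Choose $\eta$ with $h(\xi,\eta)=0$, and put

$$\varphi(\zeta)=h(\xi,\zeta),\qquad\varphi^\nu(\zeta)=F(x_\nu,s_\nu\zeta)/s_\nu .$$

Then $\varphi^\nu\to\varphi$ uniformly on bounded sets [7, Theorem 10.8].

We have $\partial h_i(\xi,\eta)=\{p\in\partial h_i(0):\langle p,(\xi,\eta)\rangle=0\}$. So every matrix with rows $a_i\in\partial\varphi_i(\eta)$ belongs to $\mathcal A(0)$ and is admissible. This has two consequences.

* As in (9), $\eta$ is the unique maximizer of $\langle c,\cdot\rangle$ on $\{\varphi\le0\}$.
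* The origin is not in $\operatorname{conv}\bigcup_i\partial\varphi_i(\eta)$, so $\eta$ does not minimize $\max_i\varphi_i$. By convexity, there are points $\zeta$ arbitrarily close to $\eta$ with $\varphi(\zeta)<0$.

For large $\nu$, the convex program

$$\max\{\langle c,\zeta\rangle:\ \varphi^\nu(\zeta)\le0,\ |\zeta-\eta|\le1\}$$

therefore has a Slater point and a maximizer $\eta_\nu$. Every accumulation point $\eta^*$ of the $\eta_\nu$ satisfies $\varphi(\eta^*)\le0$. Comparison with the points $\zeta$ just found gives $\langle c,\eta^*\rangle\ge\langle c,\eta\rangle$. Hence $\eta_\nu\to\eta$, and the ball constraint is eventually inactive.

The Karush–Kuhn–Tucker conditions now give $A_\nu\in\mathcal B(x_\nu,s_\nu\eta_\nu)$ and multipliers $\lambda^\nu\ge0$ with

$$c=A_\nu^\top\lambda^\nu,\qquad\lambda_i^\nu\varphi_i^\nu(\eta_\nu)=0 .$$

Since $F(x_\nu,s_\nu\eta_\nu)=o(s_\nu)$, Lemma 2.1 shows that $A_\nu$ is admissible along a subsequence. Then $\lambda^\nu>0$, and so $F(x_\nu,s_\nu\eta_\nu)=0$.

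*Continuity and concavity.* Fix a sufficiently small closed ball about $0$ in $\mathbb R^m$. By the preceding steps, it contains exactly one solution $y(x)$ for every $x$ near $0$. The function $y$ is bounded and has a closed graph, so it is continuous. Using (3) with an admissible matrix gives $\langle c,d\rangle\ge0$ for $d\in D(x)$. Thus $\langle c,y\rangle$ is concave near $0$. □

The systems of Lemma 3.1 are nonsmooth. The next result shows that the sign condition in (W2) is also exact within the $C^1$ class, including the borderline case of zero entries.

**Corollary 3.3.** *Let $k=m$, let $G$ be $C^1$ with $A=\nabla_yG(\bar z)$ invertible at a solution $\bar z$, and let $c\ne0$. Suppose that neither $c^\top A^{-1}>0$ nor $c^\top A^{-1}<0$. Then there is a tangent convex $C^1$ system whose implicit function $\tilde y$ makes $\langle c,\tilde y\rangle$ neither convex nor concave on any neighborhood of $\bar x$.*

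**Proof.** There is a $w$ with $Aw<0$. As in the preceding proof, Lemma 2.2 shows that (C) must fail for $V=\mathbb R^m$. Take the coordinates, the system $F$ and the curve $u$ constructed there from (8). With a smooth, even, compactly supported probability density $\omega$, put

$$\tilde F(z)=\int F(z+|z|^4s)\,\omega(s)\,ds .$$

The function $(z,\varepsilon)\mapsto\int F_i(z+\varepsilon s)\omega(s)\,ds$ is convex and is even in $\varepsilon$. It is therefore nondecreasing for $\varepsilon\ge0$, and so $\tilde F_i$ is convex.

Moreover, $\tilde F$ is smooth away from $0$, and $\tilde F-F=O(|z|^4)$. Thus $\tilde F$ is tangent to $G$ and differentiable everywhere, hence $C^1$ [7, Theorems 25.2 and 25.5].

Theorem 1.1 gives $\tilde y(te^1)=u(t)+O(t^4)$. The scalar product of $c$ with the right side of (5) alternates in sign and has size of order $t_j^3/j$. Since $t_j^4=o(t_j^3/j)$, the alternation persists for $\tilde y$. □

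**Example 3.4.** Condition (b) does not require $G(\bar x,\cdot)$ to be locally injective. Let $m=2$, $\bar z=0$ and

$$G_1=y_1+\max\{|x|,2y_2\},\qquad G_2=y_2+\max\{|x|,2y_1\}.$$

This system is its own linearization. Any solution has $y_1,y_2\le0$, so the only one is $y=(-|x|,-|x|)$. At every nonzero solution $G$ is differentiable and $\nabla_yG$ is the identity. Hence $\mathcal A(0)$ consists of the identity alone.

By Theorem 3.2, every tangent convex system has an implicit function, and $\langle c,y\rangle$ is concave near $0$ for each $c>0$. But $G(0,\cdot)$ takes the same value at $(s,s)$ and $(3s,-3s)$ for all $s>0$. So the inverse function theorems of [2] and [8] do not apply. The existence statement alone is in the spirit of [3].

For regular systems whose solution is differentiable at $\bar x$, condition (C) is also exact when the manifold $H$ is prescribed. This covers the setting of [9].

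**Theorem 3.5.** *Let (1) be regular at $\bar z$. Let its implicit function $y$, defined on an open ball $U$ about $\bar x$, be differentiable at $\bar x$, and let $H$ and $V$ be as in Section 2. Suppose that $c\not\perp V$ and that (C) fails at $\bar z$. Then there is a tangent convex system whose implicit function $\tilde y$ has its graph in $H$ near $\bar z$, while $\langle c,\tilde y\rangle$ is neither convex nor concave on any neighborhood of $\bar x$.*

**Proof.** After a translation and a substitution $y=y'+Lx$, we may assume $\bar z=0$ and $\nabla y(0)=0$. Then $H=\mathbb R^n\times V$, and $h=G'(0;\cdot)$ vanishes on $\mathbb R^n\times\{0\}$. By sublinearity, $h$ does not depend on $x$.

Choose $w\ne0$ in the interior of $-D(0)$ relative to $V$. On $-D(0)$ we have $h(0,\cdot)\le G(0,\cdot)\le0$. Let $I=\{i:h_i(0,w)<0\}$. This set is nonempty, since otherwise some matrix in $\mathcal B(0)$ would annihilate $w$. For $i\notin I$, the convex function $h_i(0,\cdot)|_V$ has a local maximum at $w$, so it vanishes near $w$.

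Let $A$, with rows $a_i$, and a unit vector $v\in V$ violate (C). Define $v_j\in V$ by (8), with $c$ replaced by its orthogonal projection onto $V$. Apply Lemma 3.1 to $(h_i)_{i\in I}$ with the subgradients $(0,a_i)$, and put $F_i=h_i$ for $i\notin I$.

Parts (i) and (ii) of the lemma show that $F(x,u(x_1))=0$ for small $x$. The system $F$ is tangent to $G$, hence regular, so its implicit function is $\tilde y(x)=u(x_1)\in V$. The assertion follows from (5). □

## 4. Graphs spanning more than $n+1$ dimensions

By Corollary 2.4, some combination $\langle c,y\rangle$ is neither convex nor concave on $U$ as soon as $\dim H\ge n+2$. One may still ask for coordinates in which all components are concave. Say that $y$ *has concave coordinates at $\bar x$* if there is an invertible $m\times m$ matrix $B$ such that all components of $By$ are concave near $\bar x$.

**Theorem 4.1.** *Let (1) be regular at $\bar z$, with implicit function $y$ on an open ball about $\bar x$. Then $y$ has concave coordinates at $\bar x$ in each of the following cases:*

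(i) *The graph of $y$ lies in an affine manifold of dimension at most $n+2$.*

(ii) *All but at most two of the functions $G_i(\bar x,\cdot)$ are differentiable at $\bar y$.*

**Proof.** Consider the closed cone

$$Q=\{v\in\mathbb R^m:Av\ge0\text{ for some }A\in\mathcal B(\bar z)\},$$

which need not be convex. If $Av\ge0\ge A'v$ with $A,A'\in\mathcal B(\bar z)$, then convex combinations, taken row by row, give $A''\in\mathcal B(\bar z)$ with $A''v=0$. Hence $Q\cap(-Q)=\{0\}$.

It suffices to find one $c$ that is positive on $(Q\cap V)\setminus\{0\}$. Indeed, such vectors form an open set, which then contains a basis. By Theorem 2.3, this basis can serve as the rows of $B$.

We use a planar observation. Let $E$ be a subspace of dimension at most two, containing a vector $d\ne0$ with $Ad\ge0$ for all $A\in\mathcal B(\bar z)$. Then $Q+\mathbb R_+d\subseteq Q$ and $-d\notin Q$. So every unit vector of $Q\cap E$ is joined to $d/|d|$ by an arc in $Q\cap E$. These unit vectors thus form a closed connected set without antipodal pairs, that is, a point or an arc of length less than $\pi$. Consequently some $c_0$ is positive on $(Q\cap E)\setminus\{0\}$.

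In case (i) we may assume $V\ne\{0\}$. By (3), the observation applies with $E=V$ and any $d\in D(\bar x)\setminus\{0\}$.

In case (ii) we may assume $m\ge3$, since otherwise (i) applies. After renumbering, $G_i(\bar x,\cdot)$ has a gradient $a_i$ at $\bar y$ for $i\ge3$. Put $E=\{a_3,\dots,a_m\}^\perp$.

By regularity, $\dim E=2$, and the compact convex hull of $\partial_yG_1(\bar z)\cup\partial_yG_2(\bar z)$ does not meet $E^\perp$. Strict separation gives a $d\in E$ that is positive on this hull. The observation applies and yields $c_0$.

The functional $a_3+\dots+a_m$ is nonnegative on $Q$ and vanishes there only on $Q\cap E$. By compactness of the set of unit vectors of $Q$, the vector $c=c_0+N(a_3+\dots+a_m)$ is positive on $Q\setminus\{0\}$ for large $N$. □

**Remark.** Conversely, let $\psi$ be a $C^1$ map such that $B\psi$ has concave components for an invertible $B$. Then $\psi$ solves the regular convex $C^1$ system $B(y-\psi(x))=0$. So the implicit functions considered in [9] are, locally, exactly the $C^1$ maps with concave coordinates.

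The next example shows that the bounds in (i) and (ii) are both sharp.

**Example 4.2.** Let $m\ge3$, and put

$$g^0=(1,\dots,1),\qquad g^l=(2m-1)e^l-2g^0\quad(l=1,\dots,m).$$

These $m+1$ vectors span $\mathbb R^m$ and sum to zero. For $l\ge1$ we have $|g^l|^2=(2m-3)^2+4(m-1)>4m$. So $\rho=2/|g^1|$ satisfies $m\rho^2<1$. Let

$$h_i(x,y)=y_i+\rho|y|,\qquad i=1,\dots,m .$$

This system is regular at $0$: if $A\in\mathcal B(0)$ and $Av=0$, then $|v_i|\le\rho|v|$ for all $i$, which forces $v=0$. Moreover, $h(0,-g^0)<0$, and $h(0,g^l)\ge0$ for $l=0,\dots,m$.

Let $v_j$ run periodically through the vectors $g^l/|g^l|$, $l=0,\dots,m$. Apply Lemma 3.1 with $w=-g^0$, $\pi_{ij}=0$ and $a_{ij}=e^i+\rho v_j$. We obtain a regular convex system with implicit function $y(x)=u(x_1)$.

If $\langle c,y\rangle$ is concave near $0$, then (5) gives $\langle c,g^l\rangle\ge0$ for all $l$, and so $c=0$. Thus *no nonzero combination of the components is convex or concave near $0$*. For $m=3$, the graph lies in dimension $n+3$ and there are only three equations.

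**Example 4.3.** Regularity in Theorem 4.1 cannot be replaced by the weaker condition that Clarke's generalized Jacobian is nonsingular. Let $n=1$, $m=2$ and

$$G_1=2|y_1|+y_1-y_2+\max\{x,0\}^2,\qquad G_2=2|y_1|-y_2+x+\min\{x,0\}^2 .$$

The generalized Jacobian with respect to $y$ at $0$ consists of the matrices

$$\begin{pmatrix}1+2s&-1\\2s&-1\end{pmatrix},\qquad|s|\le1,$$

all of determinant $-1$. For $|x|<1$ the unique solution is

$$y(x)=\begin{cases}(x-x^2,\ 3x-2x^2),&x\ge0,\\(x+x^2,\ -x-x^2),&x\le0.\end{cases}$$

If $\langle c,y\rangle$ is convex near $0$, the second derivatives on the two sides give $c_1+2c_2\le0$ and $c_1\ge c_2$. The jump of the first derivative gives $c_2\ge0$. Hence $c=0$, and $y$ has no concave coordinates at $0$, although its graph lies in dimension $n+2$.

Under a weak rank condition, such failures are confined to a nowhere dense set, whatever the dimension of $H$.

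**Proposition 4.4.** *Let $y$ be a continuous solution of (1) on an open convex set $U$. Suppose that $\mathcal B(x,y(x))$ contains a matrix of rank $m$ for every $x\in U$. Then $y$ has concave coordinates at every point of a dense open subset of $U$.*

**Proof.** For $c\in\mathbb R^m$, let $Z_c$ be the set of $x\in U$ such that $\langle c,d\rangle\ge0$ for all $d\in D(x)$.

Every $d\in D(x)$ has the form $y(x)-\sum_j\lambda_jy(x^j)$, where $x=\sum_j\lambda_jx^j$ is a convex combination of points of $U$. For small $e$, the vector $y(x+e)-\sum_j\lambda_jy(x^j+e)$ lies in $D(x+e)$ and is close to $d$. Hence $Z_c$ is closed in $U$.

Let $A\in\mathcal B(x,y(x))$ have rank $m$. By (3), $x\in Z_c$ for every $c\in A^\top\mathbb R^k_+$. This cone has interior points, so it contains a basis with rational entries. Thus $U$ is covered by the countably many relatively closed sets $Z_{c^1}\cap\dots\cap Z_{c^m}$, where $c^1,\dots,c^m$ is a rational basis.

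By Baire's theorem, the union of their interiors is dense in $U$. On any ball contained in one of these sets, all the functions $\langle c^l,y\rangle$ are concave. □
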